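# Zero Duality Gaps with Basic Multipliers in Infinite-Dimensional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Wolkowicz proved that a regular convex-like program with arbitrarily many inequality constraints has no Lagrangian duality gap. We strengthen the conclusion and weaken the convexity hypothesis. Under their assumptions, the gap stays zero when the dual is restricted to basic multipliers. These are supported on finite sets of constraints whose joint range has interior points arbitrarily near the origin. For regular programs in which inactive constraints can be deleted, convexity is needed only for the subprograms given by such sets. In particular, a regular program on a subset of $\mathbf R^n$ with locally Lipschitz constraints has a zero gap, with at most $n$ nonzero multipliers, if it is $n$-convex-like. This condition asks for the midpoint inequality for the objective and $n$ constraints at a time, and for a quasiconvex inequality for the other constraints. For $k$-convex-like programs on infinite-dimensional sets, we bound the gap under closedness, calmness, Lipschitz, and metric entropy assumptions. The bound has the best possible order in $k$.

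**Key Words.** Zero duality gaps, convex-like programs, basic multipliers, reduction theorems, Hausdorff measure, metric entropy.

## 1. Introduction

We consider the program

$$\text{(P)}\qquad \mu:=\inf\{f_0(x): x\in C,\ f_i(x)\le 0,\ i\in I\},$$

where $C$ and $I$ are nonempty sets and the functions are real valued on $C$. Let $Y:=\mathbf R^I$ carry the product topology, and let $\Lambda$ be the cone of nonnegative vectors in $Y$ with finite support. The Lagrangian dual is

$$\text{(D)}\qquad \nu:=\sup_{\lambda\in\Lambda}\phi(\lambda),\qquad \phi(\lambda):=\inf_{x\in C}L(x,\lambda),\qquad L(x,\lambda):=f_0(x)+\sum_i\lambda_if_i(x).$$

We write $\nu_k$ for the supremum over multipliers with at most $k$ nonzero components. Thus, $\nu_k\le\nu\le\mu$.

Put $F:=(f_i)_{i\in I}$. For $z\in Y$, let $(\mathrm P_z)$ be the program with constraints $F(x)\le z$, and let $V(z)$ be its value. Define

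$$\Pi:=\{(z,r)\in Y\times\mathbf R: F(x)\le z \text{ and } f_0(x)\le r\text{ for some }x\in C\}.$$

Following Jeyakumar and Wolkowicz (Ref. 1), (P) is *regular* if $\mu$ is finite and $\Pi\cap(\bar U\times(-\infty,\gamma])$ is closed for some neighborhood $U$ of $0$ and some $\gamma>\mu$. It is *convex-like* if any $x_1,x_2\in C$ admit $x_3\in C$ with

$$f_i(x_3)\le \tfrac12f_i(x_1)+\tfrac12f_i(x_2),\qquad i\in I\cup\{0\}.$$

The main result of Ref. 1 (Theorem 2.1 there) is that these two properties imply $\mu=\nu$.

Two lines of work bear on this theorem. The first concerns its hypotheses. The proof uses only the convexity of $\operatorname{cl}\Pi$, as noted in Ref. 1, and such closely convex-like problems were studied by Frenk and Kassay (Refs. 2 and 3). Necessary and sufficient criteria for a zero gap come from conjugate duality (Ref. 4) and, with primal attainment and nonconvex data, from the work of Ernst and Volle (Ref. 5). These conditions involve all the constraints simultaneously, and they do not say which multipliers are needed. Conditions involving only pairs of constraints are known for special quadratic programs (Ref. 6).

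The second line concerns the multipliers. For convex and quasiconvex programs in $\mathbf R^n$, Helly's theorem gives a reduction to $n$ constraints under suitable regularity. This is due to Levin (Ref. 7), Ben-Tal, Rosinger, and Ben-Israel (Ref. 8), and Borwein (Ref. 9). Dinh, Goberna, López, and Volle (Ref. 10) characterize duality for convex infinite programs when the supports are confined to a prescribed family. Helly's theorem is not available for convex-like programs. Its topological extensions (Ref. 11) require control of the homology of the sublevel sets, which convex-likeness does not provide.

We connect these two lines through a nonlinear version of the basic solutions of linear programming. For every regular convex-like program, we show that basic multipliers suffice. The same argument shows that, when inactive constraints can be deleted, convexity is needed only on basic sets of constraints. This applies to programs for which $\operatorname{cl}\Pi$ is not convex. To our knowledge, both statements are new.

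The proofs use several older ideas. Removing degeneracy by perturbing the right-hand side goes back to Charnes (Ref. 12) and, for smooth programs, to Spingarn and Rockafellar (Ref. 13). Here it is done without continuity of the data and for infinitely many constraints. Our deletion property is related to the locality axiom of generalized linear programming (Ref. 14). The repeated halving in Section 5 is borrowed from discrepancy theory (Ref. 15).

Section 2 contains the main theorem. Section 3 treats dual attainment. It also shows that basic multipliers suffice for any program whose small relaxations are solvable and have no gap. Section 4 bounds the number of multipliers for Lipschitz constraints and gives examples of sharpness. Section 5 estimates the gap when no finite dimension is available.

## 2. Basic Multipliers

Vector inequalities are componentwise, $e$ denotes a vector of ones, and $\|\lambda\|:=\sum_i|\lambda_i|$. For finite $S\subset I$, put $F_S:=(f_i)_{i\in S}$. Let $V_S$ and $\Pi_S\subset\mathbf R^S\times\mathbf R$ be the analogues of $V$ and $\Pi$ for the subprogram that keeps only the constraints in $S$.

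We call a finite set $S\subset I$ *basic* if

$$0\in\operatorname{cl}\operatorname{int}F_S(C)\quad\text{in }\mathbf R^S.$$

The empty set is basic. Subsets of basic sets are basic, because coordinate projections are continuous and open. For affine constraints on a vector space, $S$ is basic exactly when their linear parts are linearly independent.

A multiplier is *basic* if its support is basic. We put

$$\nu_B:=\sup\{\phi(\lambda):\lambda\in\Lambda\text{ is basic}\}.$$

For an integer $k\ge1$, we call (P) *$k$-convex-like* if, for all $x_1,x_2\in C$ and all $S\subset I$ with $|S|\le k$, there is $x_3\in C$ such that

$$
\begin{aligned}
f_i(x_3)&\le\tfrac12f_i(x_1)+\tfrac12f_i(x_2), && i\in S\cup\{0\},\\
f_i(x_3)&\le\max\{f_i(x_1),f_i(x_2)\}, && i\in I\setminus S.
\end{aligned}\tag{1}
$$

The point $x_3$ may depend on $S$. A convex-like program is $k$-convex-like for every $k$. Condition (1) makes $\Pi_S$ midpoint convex, so $\operatorname{cl}\Pi_S$ is convex whenever $|S|\le k$ (Lemma 2.1, Ref. 1).

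By a *window* we mean a set

$$N=\{z\in Y:z\ge0,\ z_i\le\delta\text{ for }i\in J_0\},\tag{2}$$

with $\delta>0$ and $J_0\subset I$ finite and nonempty. We use two properties, each required to hold on some window $N$.

- (P) is *weakly regular* if, for every $z\in N$, the program $(\mathrm P_z)$ has an optimal solution and $V$ is lower semicontinuous at $z$.
- (P) has the *deletion property* if, for every $z\in N$, each optimal solution $x$ of $(\mathrm P_z)$ remains optimal after the removal of any finite set of constraints with $f_i(x)<z_i$.

When both hold, we may take a common window.

**Proposition 2.1.** A regular program is weakly regular.

**Proof.** Put $O:=\operatorname{int}U$. By regularity, every point of $\operatorname{cl}\Pi$ in the open set $O\times(-\infty,\gamma)$ belongs to $\Pi$.

Let $z\in O$ with $z\ge0$, so that $V(z)\le\mu$. If $r<V(z)$, then $(z,r)\notin\Pi$, and hence $(z,r)\notin\operatorname{cl}\Pi$. Thus, $V\ge r$ near $z$, and $V$ is lower semicontinuous at $z$.

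In particular, $V>\mu-1$ on some window $N\subset O$. For $z\in N$, the point $(z,V(z))$ lies in $\operatorname{cl}\Pi$, hence in $\Pi$. So $(\mathrm P_z)$ has an optimal solution. □

The next lemma finds a nondegenerate right-hand side. Finitely many sets with empty interior can cover a box, so it is not enough simply to avoid the ranges $F_S(C)$ of the nonbasic sets.

**Lemma 2.1.** Let (P) be weakly regular and have the deletion property on the window (2). For each finite $J\supset J_0$, there is $\eta_J\in(0,\delta]$ with the following property. Given $0<p<q\le\eta_J$ and $a\in\mathbf R_+^{I\setminus J}$, there are $u\in(p,q)^J$ and an optimal solution $x$ of $(\mathrm P_{(u,a)})$ such that

$$\{i\in J:f_i(x)=u_i\}$$

is basic.

**Proof.** Since $J$ has finitely many subsets, we can choose $\eta_J\in(0,\delta]$ so that

$$\operatorname{int}F_S(C)\cap(0,\eta_J)^S=\emptyset\qquad\text{for every nonbasic }S\subset J.\tag{3}$$

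Put $W(u):=V(u,a)$. For $i\in J$, let $W^i(u)$ be the value of $(\mathrm P_{(u,a)})$ with constraint $i$ removed, and let

$$E_i:=\{u:W^i(u)=W(u)\}.$$

Start with the open box $B=(p,q)^J$ and treat the indices $i\in J$ in turn.

*Case 1: $E_i\cap B$ is not dense in $B$.* Replace $B$ by a nonempty open subbox disjoint from $E_i$. By the deletion property, for each $u$ in the new box, every optimal solution satisfies $f_i(x)=u_i$.

*Case 2: $E_i\cap B$ is dense in $B$.* We claim that $W$ does not depend on $u_i$ in $B$. Let $u,u'\in B$ differ only in coordinate $i$, with $u_i<u_i'$. Choose $u^n\in E_i\cap B$ with $u^n\ge u$ and $u^n\to u$. Since $u^n_j\ge u'_j$ for $j\ne i$,

$$W(u^n)=W^i(u^n)\le W(u').$$

Lower semicontinuity gives $W(u)\le W(u')$, and monotonicity gives equality.

Both conclusions survive later shrinking of the box. Let $B$ be the final box, and let $S$ consist of the indices that fell under Case 1. Optimal solutions exist for all $u\in B$, so $F_S(C)$ contains the projection of $B$ onto $\mathbf R^S$. By (3), $S$ is basic.

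Take $u,u'\in B$ with $u'_i=u_i$ on $S$ and $u'_i<u_i$ on $J\setminus S$. Changing one coordinate at a time shows that $W(u')=W(u)$. An optimal solution for $(u',a)$ is therefore optimal for $(u,a)$. Its active constraints in $J$, at the level $u$, are exactly those in $S$. □

**Proposition 2.2. Reduction.** Under the hypotheses of Lemma 2.1, for $0<p<q\le\eta_J$, there is a basic set $S\subset J$ with

$$V_S(pe)\ge V_J(qe).$$

**Proof.** Otherwise, for each basic $S\subset J$, there is $y_S\in C$ with

$$F_S(y_S)\le pe,\qquad f_0(y_S)<V_J(qe).$$

There are finitely many of these points. So we can choose $a\in\mathbf R_+^{I\setminus J}$ with $a_i\ge f_i(y_S)$ for all $i\notin J$ and all such $S$.

Let $u$ and $x$ be given by Lemma 2.1, with basic active set $S$. The point $x$ remains optimal when the constraints in $J\setminus S$ are deleted, and $y_S$ satisfies all the remaining constraints. Hence,

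$$f_0(y_S)\ge f_0(x)\ge V_J(qe),$$

a contradiction. □

We also need the standard multiplier theorem under Slater's condition, in the following form.

**Lemma 2.2.** Suppose that (P) has a feasible point, $S$ is finite, $\operatorname{cl}\Pi_S$ is convex, $p>0$, and $V_S(pe)>-\infty$. Then some $\lambda\in\Lambda$ supported in $S$ satisfies

$$\phi(\lambda)\ge V_S(pe)+p\|\lambda\|.$$

**Proof.** The point $(pe,V_S(pe))$ is not interior to $\operatorname{cl}\Pi_S$, since otherwise $\Pi_S$ would contain a point strictly below it in every coordinate. Separation gives $(\lambda,\lambda_0)\ne0$ with

$$\langle\lambda,u\rangle+\lambda_0r\ge p\langle\lambda,e\rangle+\lambda_0V_S(pe),\qquad(u,r)\in\Pi_S.$$

As $\Pi_S$ is stable under adding nonnegative vectors, $(\lambda,\lambda_0)\ge0$. If $\lambda_0=0$, a feasible point of (P) gives $0\ge p\|\lambda\|>0$. So we may take $\lambda_0=1$. Now substitute $(u,r)=(F_S(x),f_0(x))$. □

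We can now prove the main result.

**Theorem 2.1.** Let (P) be weakly regular and have the deletion property. If $\operatorname{cl}\Pi_S$ is convex for every basic set $S$, then

$$\mu=\nu=\nu_B.$$

**Proof.** Let $t<\mu$. By lower semicontinuity at $0$, there are a finite set $J$ and $q>0$ such that $V(z)\ge t$ whenever $|z_i|\le q$ for all $i\in J$. If $F_J(x)\le qe$, apply this with $z_i=q$ on $J$ and $z_i=f_i(x)$ elsewhere to get $f_0(x)\ge t$. Thus,

$$V_J(qe)\ge t.\tag{4}$$

This inequality persists when $J$ is enlarged or $q$ is decreased. We may therefore assume that $J\supset J_0$ and $q\le\eta_J$.

Proposition 2.2, with $p=q/2$, gives a basic $S$ with $V_S(pe)\ge t$. Lemma 2.2 gives $\lambda$ supported in $S$, hence basic, with $\phi(\lambda)\ge t$. So $\nu_B\ge\mu$, and weak duality completes the proof. □

The next proposition gives two sufficient conditions for the deletion property.

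**Proposition 2.3.** Program (P) has the deletion property in each of the following cases:

(i) (P) is $1$-convex-like;

(ii) (P) is weakly regular and $\operatorname{cl}\Pi$ is convex.

**Proof.** (i) Let $x,y\in C$, $i\in I$, and $\theta=2^{-n}$. Applying (1) $n$ times, with $S=\{i\}$ and $x_1=x$, gives $w\in C$ with

$$
\begin{aligned}
f_j(w)&\le(1-\theta)f_j(x)+\theta f_j(y),&& j\in\{0,i\},\\
f_j(w)&\le\max\{f_j(x),f_j(y)\},&& j\in I\setminus\{i\}.
\end{aligned}\tag{5}
$$

Let $x$ be optimal for a right-hand side $z$, where components equal to $+\infty$ are allowed, and let $f_i(x)<z_i$. Suppose that $y$ satisfies all constraints except possibly the $i$th, and that $f_0(y)<f_0(x)$. For small $\theta$, the point $w$ is feasible and $f_0(w)<f_0(x)$, which is impossible. Thus, inactive constraints can be removed one at a time.

(ii) Let $z$ lie in a window of weak regularity. Let $x$ be optimal for $(\mathrm P_z)$, and let $T$ be a finite set of constraints inactive at $x$. Suppose that $y$ satisfies the constraints outside $T$ and that $f_0(y)<f_0(x)$. For small $\theta>0$,

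$$(1-\theta)F(x)+\theta F(y)\le z,\qquad r:=(1-\theta)f_0(x)+\theta f_0(y)<V(z).\tag{6}$$

By convexity, $(z,r)\in\operatorname{cl}\Pi$. This contradicts the lower semicontinuity of $V$ at $z$. □

**Corollary 2.1.** Let (P) be weakly regular. Then $\mu=\nu_B$ in each of the following cases:

(i) $\operatorname{cl}\Pi$ is convex;

(ii) (P) is $k$-convex-like and every basic set has at most $k$ elements.

In particular, $\mu=\nu_B$ for every regular convex-like program.

**Proof.** Proposition 2.3 gives the deletion property. In case (i), $\operatorname{cl}\Pi_S$ is convex because $\Pi_S$ is a coordinate projection of $\Pi$. In case (ii), it is convex for basic $S$ by (1). So Theorem 2.1 applies. The last assertion follows from (i) and Proposition 2.1, since $\Pi$ is then midpoint convex. □

## 3. Dual Attainment and Stable Duality

Under the hypotheses of the main theorem, passing to basic multipliers preserves dual attainment and requires no increase in norm.

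**Theorem 3.1.** Assume the hypotheses of Theorem 2.1. If $\lambda^*\in\Lambda$ satisfies $\phi(\lambda^*)=\mu$, then there is a basic $\lambda$ with $\phi(\lambda)=\mu$ and $\|\lambda\|\le\|\lambda^*\|$.

**Proof.** Let $J$ be the union of $J_0$ and the support of $\lambda^*$. Then $V_J(qe)\ge\mu-q\|\lambda^*\|$ for $q>0$. For small $p>0$, apply Proposition 2.2 with $q=p+p^2$, and then Lemma 2.2. We obtain a basic $\lambda^p\in\mathbf R_+^J$ with

$$\mu\ge\phi(\lambda^p)\ge\mu-(p+p^2)\|\lambda^*\|+p\|\lambda^p\|.$$

Hence, $\|\lambda^p\|\le(1+p)\|\lambda^*\|$, and $\phi(\lambda^p)\to\mu$ as $p\downarrow0$. The basic vectors of $\mathbf R_+^J$ form a finite union of closed faces, and $\phi$ is upper semicontinuous on $\mathbf R_+^J$. Any cluster point of $\lambda^p$ as $p\downarrow0$ has the required properties. □

The next theorem has no convexity hypothesis. It strengthens the conclusion of any criterion for a zero gap with primal attainment, such as that of Ref. 5, provided that the criterion holds throughout a window. It also shows that the first two hypotheses of Theorem 2.1 are necessary for this stable form of duality.

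**Theorem 3.2.** Suppose that, for every $z$ in some window $N$, the program $(\mathrm P_z)$ has an optimal solution and a zero duality gap. Then (P) is weakly regular, has the deletion property, and satisfies $\mu=\nu_B$.

**Proof.** The dual value of $(\mathrm P_z)$ is

$$v(z):=\sup_{\lambda\in\Lambda}\{\phi(\lambda)-\langle\lambda,z\rangle\}.$$

This function is convex, lower semicontinuous, and nonincreasing. It never equals $-\infty$, since $v(0)=\mu$ is finite. Moreover, $v\le V$, with equality on $N$. Hence, (P) is weakly regular.

If the deletion property failed at $z\in N$, we would have points $x,y$ satisfying (6). Since $v(F(x))\le f_0(x)$ and $v(F(y))\le f_0(y)$, this would give $v(z)\le r<V(z)$, a contradiction.

Fix $t<\mu$ and a feasible point $\bar x$ of (P). Choose $J\supset J_0$ and $q\le\eta_J$ satisfying (4), and put $p=q/2$. Let $A\subset C$ be finite with $\bar x\in A$. Choose $a\in\mathbf R_+^{I\setminus J}$ with $a_i\ge f_i(y)$ for all $y\in A$ and $i\notin J$. Take $u$ and $x$ from Lemma 2.1.

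The convex function $v(\cdot,a)$ on $\mathbf R^J$ is finite near $u$. So it has a subgradient $-\lambda$ at $u$, and $\lambda\ge0$ by monotonicity. For every $y\in C$ with $f_i(y)\le a_i$, $i\notin J$,

$$f_0(y)\ge v(F_J(y),a)\ge f_0(x)-\langle\lambda,F_J(y)-u\rangle.$$

Taking $y=x$ shows that $\lambda$ is supported on the constraints active at $x$. Thus, $\lambda$ is basic. Taking $y\in A$ gives $L(y,\lambda)\ge t+p\|\lambda\|$. In particular, $p\|\lambda\|\le f_0(\bar x)-t$.

Consequently, the compact sets

$$\{\lambda\in\mathbf R_+^J:\lambda\text{ is basic},\ p\|\lambda\|\le f_0(\bar x)-t,\ L(y,\lambda)\ge t\},\qquad y\in C,$$

have the finite intersection property. A common element satisfies $\phi(\lambda)\ge t$. □

## 4. Lipschitz Programs of Finite Dimension

Let $\mathcal H^s$ denote the $s$-dimensional Hausdorff measure. The following theorem places no continuity requirement on the objective.

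**Theorem 4.1.** Let $k\ge1$, and let $C$ be a metric space with $\mathcal H^{k+1}(C)=0$, for instance any subset of $\mathbf R^k$. Suppose that each $f_i$, $i\in I$, is locally Lipschitz. If (P) is weakly regular and $k$-convex-like, then

$$\mu=\nu_k.$$

For such $C$ and $f_i$, the same equality holds under the hypotheses of Corollary 2.1(i) or of Theorem 3.2.

**Proof.** The assumption on $C$ makes it separable. If $|S|=k+1$, then $C$ is therefore a countable union of sets on which $F_S$ is Lipschitz. Hence, $F_S(C)$ is a null set in $\mathbf R^{k+1}$, and $S$ is not basic. So every basic set has at most $k$ elements, and $\nu_B\le\nu_k$. Apply Corollary 2.1 or Theorem 3.2. □

**Remark 4.1.** For $C\subset\mathbf R^n$, this gives the same number $n$ as Refs. 7–9, without convexity of $C$ or of the sublevel sets. It does not contain those results entirely, since they need no Lipschitz condition.

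The first example shows that our convexity hypothesis is strictly weaker than convexity of $\operatorname{cl}\Pi$. Recall that $\Pi$ is closed when $C$ is compact and the data are continuous.

**Example 4.1.** Let $C=[-2,2]$, $f_0(x)=-x$, $f_1(x)=x-1$, and $f_2(x)=-x^3$. This program is regular and $1$-convex-like: in (1), take the larger of the two points for $S=\{2\}$, and their midpoint otherwise. So Theorem 4.1 applies. However, the projection of the closed set $\Pi$ onto the constraint space contains $(-1,0)$ and $(1,-8)$, but not their midpoint $(0,-4)$.

The next two examples show that neither the order of convex-likeness nor the number of multipliers can be reduced.

**Example 4.2.** Let $k<m\le2k$, $C=[-1,1]^m$, $f_i(x)=x_i$ for $1\le i\le m$, and

$$f_0(x)=\sum_i x_i^2-\frac1k\Big(\sum_i x_i\Big)^2-6\sum_i x_i.\tag{7}$$

Each partial derivative of $f_0$ is at most $2+2m/k-6\le0$ on $C$. By the Cauchy–Schwarz inequality, $f_0$ is convex in any $k$ of its variables.

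Given two points and a set $S$ with $|S|\le k$, raise each coordinate outside $S$, in both points, to the larger of its two values. This does not increase $f_0$. The midpoint of the resulting points satisfies (1). Hence, (P) is regular and $k$-convex-like.

By monotonicity, $\mu=f_0(0)=0$. For every $\lambda\in\Lambda$, however,

$$\phi(\lambda)\le\tfrac12L(e,\lambda)+\tfrac12L(-e,\lambda)=m-m^2/k<0.$$

Taking $m=k+1$, we see that $k$-convex-likeness does not give a zero gap in $\mathbf R^{k+1}$, even with unrestricted multipliers.

**Example 4.3.** Let $g$ map $C$ onto $[-1,1]^m$. Put $f_i=g_i$ and $f_0=-\sum_i g_i$. This program is regular and convex-like, and

$$\mu=0,\qquad\phi(\lambda)=-\sum_i|\lambda_i-1|.$$

Thus, $\nu_{m-1}=-1$, and all $m$ multipliers are needed.

Keleti, Máthé, and Zindulka (Theorem 1.1, Ref. 16) proved that every compact metric space of Hausdorff dimension greater than $m$ admits a Lipschitz map onto an $m$-dimensional cube. Therefore, on each compact metric space of finite noninteger dimension $s>1$, the bound $\lfloor s\rfloor$ from Theorem 4.1 is attained. Taking a Peano curve for $g$ shows that there is no bound for merely continuous constraints on $[0,1]$.

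**Remark 4.2.** Take the functions of Example 4.3 with $g(x)=x$, and let $C$ consist of the dyadic points of the cube. The program is convex-like and solvable, and $\mu=\nu=0$. Only the empty set is basic, so $\nu_B=-m$. Thus, solvability of the perturbed programs cannot be omitted from Theorem 2.1.

## 5. Gap Estimates in Infinite Dimensions

When $C$ is infinite dimensional, basic sets may be arbitrarily large. We then measure the ranges $F_S(C)$ by volume. For $\beta>0$ and $n\ge1$, put

$$\omega_n(\beta):=\sup_{|S|=n}\Big[\operatorname{vol}_n\big(\operatorname{cl}F_S(C)\cap[0,\beta]^S\big)\Big]^{1/n},$$

with $\omega_n(\beta)=0$ if $I$ has fewer than $n$ elements. Below, $u_S$ denotes the restriction of $u$ to $S$.

**Lemma 5.1.** Let (P) be $1$-convex-like and have a feasible point. Let $T\subset I$ be finite and $u\in\mathbf R_+^T$. If

$$V_{T\setminus\{i\}}(u_{T\setminus\{i\}})<V_T(u)\qquad\text{for all }i\in T,$$

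then $u\in\operatorname{cl}F_T(C)$.

**Proof.** We may assume that $T\ne\emptyset$, so that $V_T(u)$ is finite. Choose $x_n$ with $F_T(x_n)\le u$ and $f_0(x_n)\to V_T(u)$. We show that $F_T(x_n)\to u$.

Otherwise, along a subsequence, $f_i(x_n)\le u_i-c$ for some $i\in T$ and $c>0$. Choose $y$ satisfying the constraints in $T\setminus\{i\}$ at the level $u$, with $f_0(y)<V_T(u)$. Fix $\theta=2^{-l}$ so small that

$$(1-\theta)(u_i-c)+\theta f_i(y)\le u_i.$$

Applying (5) to $x_n$ and $y$ gives $w_n$ with $F_T(w_n)\le u$ and

$$\limsup_n f_0(w_n)\le(1-\theta)V_T(u)+\theta f_0(y)<V_T(u),$$

a contradiction. □

**Theorem 5.1.** Let (P) be $k$-convex-like and have a feasible point. Suppose that $\beta>0$ satisfies

$$4\sum_{j=0}^{\infty}\omega_{2^j(k+1)}(\beta)<\beta.\tag{8}$$

Then $V_J(\beta e)\le\nu_k$ for every finite $J\subset I$. If, in addition, $V$ is lower semicontinuous at $\beta e$, then

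$$V(\beta e)\le\nu_k\le\nu\le\mu.$$

**Proof.** Put $n_j:=2^j(k+1)$. By (8), we can choose $h_j>4\omega_{n_j}(\beta)$ with $\sum_jh_j<\beta$. Let $t<V_J(\beta e)$ be real, and choose $l$ with $|J|<n_l$. Define $\beta_l:=\beta$ and $\beta_j:=\beta_{j+1}-h_j$ for $0\le j<l$. All these numbers are positive.

By downward induction, we construct sets $T_j\subset J$ with

$$|T_j|<n_j,\qquad V_{T_j}(\beta_je)>t.\tag{9}$$

Start with $T_l=J$. Suppose that $T=T_{j+1}$ has been found, and write $n=n_j$. If $|T|<n$, take $T_j=T$.

Otherwise, consider the cube $Q=(\beta_j,\beta_{j+1})^T$. For each $S\subset T$ with $|S|=n$, the points $u\in Q$ with $u_S\in\operatorname{cl}F_S(C)$ occupy a fraction of $Q$ that is at most

$$(\omega_n(\beta)/h_j)^n<4^{-n}.$$

There are at most $2^{|T|}<4^n$ such sets $S$. Hence, some $u\in Q$ satisfies

$$u_S\notin\operatorname{cl}F_S(C)\qquad\text{for all }S\subset T\text{ with }|S|=n.\tag{10}$$

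We have $V_T(u)\ge V_T(\beta_{j+1}e)>t$. Let $T_j\subset T$ be minimal with $V_{T_j}(u_{T_j})>t$. By Lemma 5.1, $u_{T_j}\in\operatorname{cl}F_{T_j}(C)$. The same then holds for every subset of $T_j$, so (10) forces $|T_j|<n$. Since $u\ge\beta_je$, we obtain (9).

Now $|T_0|\le k$, so $\operatorname{cl}\Pi_{T_0}$ is convex. Lemma 2.2, with $p=\beta_0$, gives $\nu_k>t$. This proves the first assertion.

For the second, let $r>\nu_k$. For each finite $J$, choose $x_J$ with $F_J(x_J)\le\beta e$ and $f_0(x_J)<r$. Put $z^J_i=\beta$ on $J$ and $z^J_i=f_i(x_J)$ elsewhere. The net $z^J$, directed by inclusion, converges to $\beta e$, and $V(z^J)<r$. Hence, $V(\beta e)\le r$. □

The first consequence is a form of Theorem 4.1 that needs no attainment.

**Corollary 5.1.** Let (P) be $k$-convex-like with $\mu$ finite. Suppose that $\operatorname{cl}F_S(C)$ is a null set whenever $|S|=k+1$. Then $\nu_k=\nu$. If $V$ is also lower semicontinuous at $0$, then $\mu=\nu_k$.

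**Proof.** We have $\omega_n(\beta)=0$ for all $n>k$, so (8) holds for every $\beta>0$. If $\lambda\in\Lambda$ has support $J$, then

$$\nu_k\ge V_J(\beta e)\ge\phi(\lambda)-\beta\|\lambda\|.$$

Letting $\beta\downarrow0$ gives $\nu_k=\nu$. The last assertion follows from (4), whose proof used only lower semicontinuity at $0$. □

The second consequence gives a rate.

**Corollary 5.2.** Let (P) be $k$-convex-like, with $\Pi$ closed and $\mu$ finite. Suppose that $C$ is a metric space and that, for some $c,\alpha,K>0$:

(i) for each $n\ge1$, $C$ can be covered by $2^n$ closed balls of radius $cn^{-\alpha}$;

(ii) each $f_i$, $i\in I$, is $1$-Lipschitz;

(iii) $V(\beta e)\ge\mu-K\beta$ for all $\beta>0$.

Then

$$0\le\mu-\nu\le\mu-\nu_k\le\frac{16\,cK}{1-2^{-\alpha}}\,(k+1)^{-\alpha}.\tag{11}$$

**Proof.** If $|S|=n$, then $\operatorname{cl}F_S(C)$ is covered by $2^n$ closed cubes of side $2cn^{-\alpha}$. So $\omega_n(\beta)\le4cn^{-\alpha}$, and (8) holds whenever

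$$\beta>16c(1-2^{-\alpha})^{-1}(k+1)^{-\alpha}.$$

Since $\Pi$ is closed, it equals the epigraph of $V$, and $V$ is lower semicontinuous. Apply Theorem 5.1 and (iii). □

**Remark 5.1.** Condition (i) holds with $\alpha=s/d$ for the unit ball of the Hölder space of order $s$ on $[0,1]^d$, in the uniform metric (Ref. 17). For $\alpha>1/2$, the bound (11) decays faster than the order $k^{-1/2}$ given by sampling the multipliers at random (compare Ref. 18).

**Example 5.1.** The order in (11) is best possible for every $\alpha>0$, even for the ordinary gap $\mu-\nu$. Let $m=2k$, $r=m^{-\alpha}$, and $C=[-r,r]^m$ with the maximum metric. Take $f_i(x)=x_i$ and the objective $(r/14k)f_0(x/r)$, with $f_0$ as in (7). By Example 4.2, this program is $k$-convex-like, $\Pi$ is closed, $\mu=0$, and

$$\mu-\nu\ge r/7=(2k)^{-\alpha}/7.$$

With $\sigma=\min\{\beta/r,1\}$, we have

$$V(\beta e)=-r(\sigma^2+6\sigma)/7\ge-\beta,$$

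so (iii) holds with $K=1$.

Given $n$, put $l=\lfloor n/m\rfloor$. Dividing each edge of $C$ into $2^l$ equal parts covers $C$ by at most $2^n$ balls of radius

$$r2^{-l}\le(l+1)^\alpha2^{-l}n^{-\alpha}.$$

So (i) holds with $c=\max_{l\ge0}(l+1)^\alpha2^{-l}$, which does not depend on $k$.

## 6. Conclusions

The dual of a regular convex-like program can always be restricted to basic multipliers. For weakly regular programs with the deletion property, only the basic subprograms need to be closely convex-like. When the constraints are locally Lipschitz, the Hausdorff dimension of $C$ limits the size of these subprograms. In infinite dimensions, under the hypotheses of Corollary 5.2, $k$-convex-likeness gives a gap of order at most $k^{-\alpha}$, and this order is attained. We do not know whether the series in (8) can be replaced by a constant multiple of its first term.
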